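# Tractable Structured Probability Spaces: A Characterization for Preference Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from pairwise preferences requires the probability that a random ranking agrees with a given set of comparisons. We characterize the sets of rankings that can receive positive probability from a model that computes this quantity exactly and efficiently, however the model is represented. The answer depends on one combinatorial parameter, the *crossing dimension* $d$. For $n$ items, the least possible cost of inference lies between $2^{\Omega(d)}$ and $2^{O((d+1)\log^4 n)}$. The lower bound assumes the non-uniform exponential time hypothesis, and the upper bound is attained by a deterministic, decomposable circuit. It follows that the support of every tractable preference distribution is covered by a circuit of quasi-polynomial size. We also show that a model with inference cost $T$ is supported on at most $(O(\log T))^n$ rankings, which is tight up to the constant. Finally, a simple learner, given quasi-polynomially many examples, covers nearly as much of any population as the best tractable model does.

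## 1 Introduction

A central aim of tractable learning is to model complex objects while keeping inference exact. Choi, Van den Broeck and Darwiche [2015] pursued this aim by compiling a *structured space* into a decision diagram and then learning its parameters. In their study of preferences, the diagrams for total rankings grew exponentially, and reached only about 20 items. This raises a basic question. Is compilation the obstacle, or does a space that cannot be compiled admit no tractable distribution at all?

Known lower bounds do not settle this question. Some fix the representation: decomposable circuits for the set of all rankings have exponential size [de Haan, 2018]. Others fix the distribution: under the uniform distribution, the probability of a set of pairwise preferences is #P-hard to compute [Brightwell and Winkler, 1991]. A learner, however, may choose the representation, the probabilities, and even the support, provided that the support contains the data. This freedom could matter, since there are distributions with tractable marginals that lie outside the standard circuit languages [Broadrick *et al.*, 2025].

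In this paper, we answer the question for evidence given by pairwise preferences. We assign a *crossing dimension* $d$ to every set of rankings, and prove two complementary results. First, the set is contained in the models of a deterministic, decomposable circuit of size $2^{O((d+1)\log^4 n)}$. Second, every distribution that is positive on the set has inference cost $2^{\Omega(d)}$, under the non-uniform exponential time hypothesis.

Together, these results show that *compilation is complete for spaces of rankings*, up to a quasi-polynomial overhead. If any algorithm performs exact inference at cost $T$, then the support of its distribution is covered by a circuit of size $T^{O(\log^4 n)}$. Moreover, the distribution has entropy at most $n\log\log T+O(n)$. In particular, every distribution that allows all rankings has cost $2^{\Omega(n)}$, which matches dynamic programming over subsets.

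We begin by defining the crossing dimension. We next compile spaces of small dimension, and prove that spaces of large dimension are hard to query. We then combine these results and apply them to learning. We close with a discussion of earlier work.

## 2 Measuring Structured Spaces

Consider a set of $n\ge2$ items. A *ranking* is a bijection $\sigma$ from the items to the positions $1,\dots,n$. The *pairwise preference* $i\succ k$ holds when $\sigma(i)<\sigma(k)$. A *space* $F$ is a nonempty set of rankings, such as the solutions of a constraint or the examples in a dataset. A distribution $Pr$ over rankings *covers* $F$ if $Pr(\sigma)>0$ for all $\sigma\in F$. Logarithms are base two, and all hidden constants are independent of $n$ and $F$.

We use the term *evidence* for a conjunction $\alpha$ of pairwise preferences, described by $n(n-1)$ bits. The *cost* of a distribution with rational probabilities is the size of the smallest Boolean straight-line program that maps $\alpha$ to $Pr(\alpha)$, written as a fraction in binary. Size includes the input and output bits. An algorithm that runs in time $t$, using a stored model of at most $t$ bits, yields cost polynomial in $t$ and $n$. The time spent building the model is not charged.

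**Definition 1.** *A space $F$ **crosses** two disjoint item sets $A$ and $B$ if, for all $X\subseteq A$ and $Y\subseteq B$, some ranking in $F$ satisfies*

$$b\succ a\iff a\in X\text{ and }b\in Y\qquad\text{for all }a\in A,\ b\in B.$$

*The **crossing dimension** $\dim(F)$ is the largest $d$ such that $F$ crosses two sets of size $d$.*

Intuitively, $A$ is preferred to $B$ by default. Any items of $A$ can be demoted and any items of $B$ promoted, and a preference is reversed exactly when both of its items have moved. The dimension cannot increase when we discard rankings or restrict them to a subset of the items.

The following table gives some examples.

| Space | Size | Dimension |
|---|---|---|
| single-peaked rankings | $2^{n-1}$ | $1$ |
| shortlist rankings | $2^n-n$ | $\lfloor n/2\rfloor$ |
| ordered groups of $b$ items | $(b!)^{n/b}$ | $\lfloor b/2\rfloor$ |
| all rankings | $n!$ | $\lfloor n/2\rfloor$ |

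A ranking is *single-peaked* if each of its prefixes is an interval of a fixed axis. Such rankings induce only eight orders on four items, while crossing two sets of size two requires ten.

A *shortlist* ranking lists some subset of the items alphabetically, followed by the other items alphabetically. This space crosses the first $\lfloor n/2\rfloor$ items $A$ and the last $\lfloor n/2\rfloor$ items $B$, using the shortlist $(A\setminus X)\cup Y$.

In the third space, the items form fixed groups in a fixed order, and each group is permuted freely. Crossed sets must then lie in one group, since each pair in $A\times B$ occurs in both orders.

## 3 Compiling Spaces of Small Dimension

We encode a ranking by two kinds of Boolean variables. There is a *position variable* for each item and position, and a *preference variable* for each unordered pair of items. A *circuit* is built from literals by AND and OR gates. It is

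- *decomposable* if the inputs of each AND gate share no variables;
- *smooth* if the inputs of each OR gate have the same variables;
- *deterministic* if the inputs of each OR gate are mutually exclusive.

A circuit *covers* $F$ if all of its models encode rankings, and these include every ranking in $F$.

With all three properties, one pass over the circuit counts the models that agree with given evidence [Darwiche and Marquis, 2002]. The uniform distribution on the models therefore has cost at most the circuit size times a polynomial in $n$.

**Theorem 1.** *Let $F$ be a space, $D=\dim(F)+1$ and $\lambda=\log(en/D)$. Then $F$ is covered by a smooth, deterministic, decomposable circuit that has size $2^{O(D\lambda^4)}$ and at most $(O(D))^n$ models.*

Our approach is to divide $F$ into a small number of cases. In each case, a known set of items fills a known interval of positions. We can then rank the items inside and outside this interval independently.

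### 3.1 Separating Positions

Throughout this subsection, $H$ is a space over $u$ items with $\dim(H)<D$. For $u\ge D$, let $\lambda_u=\log(eu/D)>1$. We use the standard bound $\sum_{j\le y}\binom uj\le(eu/y)^y$ for real $0<y\le u$. In particular, there are at most $2^{D\lambda_u}$ item sets of size at most $D$.

A *box* is a Cartesian product $\prod_i S_i$, where $S_i$ is a set of positions allowed for item $i$. It *separates* two sets of positions if no $S_i$ meets both. Separation is preserved when a box shrinks.

A *split* of $H$ is a collection of disjoint boxes, each meeting $H$, whose union contains $H$. To *refine* a box $Q$ of a split, we take a split of $H\cap Q$ and intersect its boxes with $Q$. We write $R<R'$ when every position in $R$ precedes every position in $R'$.

**Lemma 1.** *Suppose $u\ge D$, and let $R_1<R_2<R_3<R_4$ be sets of positions. Then $H$ has a split into at most $2^{4D\lambda_u^2}$ boxes, each of which separates $R_1$ from $R_3$, or $R_2$ from $R_4$.*

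The proof extends the halving argument that Alon *et al.* [2021] use for partial concept classes. Here, neither pair of position sets need have small VC dimension on its own, so we count sets that are shattered jointly.

*Proof.* If some $R_j$ is empty, one box suffices. Otherwise, say that $G\subseteq H$ *realizes* a pair $(A,B)$ of disjoint item sets if the following holds. However we assign $R_1$ or $R_3$ to each item of $A$, and $R_2$ or $R_4$ to each item of $B$, some ranking in $G$ places these items in their assigned sets. This property passes to subsets of $A$ and $B$.

Every realized pair is crossed. To see this, assign $A\setminus X$, $Y$, $X$ and $B\setminus Y$ to $R_1$, $R_2$, $R_3$ and $R_4$, respectively.

Let $\Phi(G)$ count the realized pairs with $|B|=D$. All such pairs have $|A|<D$, so $\Phi(G)\le2^{2D\lambda_u}$. Let $\Psi(G)$ count the realized pairs with $A=\emptyset$. Then $\Psi(G)\ge1$ if $G$ is nonempty, and $\Psi(G)\le2^{D\lambda_u}$ if $\Phi(G)=0$. Neither count increases when $G$ shrinks.

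Fix an item $i$, and let $G_j=\{\sigma\in G:\sigma(i)\in R_j\}$. As in Pajor [1985], we have

$$\Phi(G_1)+\Phi(G_3)\le\Phi(G),\qquad \Psi(G_2)+\Psi(G_4)\le\Psi(G).\tag{1}$$

Indeed, a pair $(A,B)$ realized by $G_1$ or $G_3$ does not contain $i$, and is realized by $G$. If both realize it, then $G$ also realizes $(A\cup\{i\},B)$. This proves the first inequality. The second follows in the same way, using $B\cup\{i\}$.

We now build a decision tree, starting from the unrestricted box. Each question has the form "is $\sigma(i)\in R$?", and replaces $S_i$ by $S_i\cap R$ or $S_i\setminus R$. Let $G$ be the part of $H$ in the current box. Branches on which $G$ becomes empty are discarded.

- *First phase.* Process the items in a fixed order, as long as $\Phi(G)>0$. For item $i$, ask about the set $R_j$ with $j\in\{1,3\}$ that minimizes $\Phi(G_j)$. After either answer, $S_i$ misses $R_1$ or $R_3$. If all items get processed, stop. The box then separates $R_1$ from $R_3$.
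- *Second phase.* If $\Phi(G)$ reaches zero earlier, process all items afresh. Now ask about the set $R_j$ with $j\in\{2,4\}$ that minimizes $\Psi(G_j)$. The final box separates $R_2$ from $R_4$.

By (1), each positive answer reduces the relevant count by a factor of at least two. A surviving branch thus has at most $2D\lambda_u+1$ positive answers in the first phase, and at most $D\lambda_u$ in the second. The total is at most $y=4D\lambda_u$.

A branch has at most $2u$ questions, and is determined by which of them are answered positively. Hence there are at most $\sum_{j\le y}\binom{2u}{j}$ leaves. If $y\ge2u$, this is at most $2^y$. Otherwise, it is at most $(2eu/y)^y\le(eu/D)^y$. Both bounds are at most $2^{y\lambda_u}$. ∎

We next turn these partial separations into a complete one, by a binary search for the endpoints of an interval. Define

$$\beta(u)=\begin{cases}u&\text{if }u<4D,\\ 22D\lambda_u^3&\text{if }u\ge4D.\end{cases}$$

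**Lemma 2.** *Suppose $u\ge2$. Then $H$ has a split into at most $2^{\beta(u)}$ boxes, each of which separates some interval $J$ of positions from its complement, where $u/7\le|J|\le6u/7$.*

*Proof.* If $u<4D$, let $J$ be the first $\lfloor u/2\rfloor$ positions, and branch on the set of items that occupies $J$.

Suppose $u\ge4D$. For each box, we maintain a partition of the positions into five consecutive, possibly empty intervals

$$L,\ W,\ J,\ W',\ L'.$$

The invariant is that the box separates $J$ from $L\cup L'$, and that both of these sets have size at least $\lfloor u/4\rfloor\ge u/7$. We call $W$ and $W'$ the *windows*.

To start, apply Lemma 1 to a partition into four consecutive intervals, each of size at least $\lfloor u/4\rfloor$. If a box separates $R_1$ from $R_3$, use $(R_1,R_2,R_3,R_4,\emptyset)$. Otherwise, use $(\emptyset,R_1,R_2,R_3,R_4)$.

While $|W|>D$, cut $W$ into halves $W_1<W_2$ whose sizes differ by at most one. Refine the box twice by Lemma 1, using

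$$(L,W_1,W_2,J)\quad\text{and then}\quad(W_1,W_2,J,L').$$

If a resulting box separates $W_1$ from $J$, move $W_1$ into $L$. Otherwise, the box separates $W_2$ from both $L$ and $L'$, and we move $W_2$ into $J$. In either case, the invariant is preserved and the window is halved. We then shrink $W'$ by the mirror image of this procedure.

Each window needs at most $\lceil\log(u/D)\rceil\le\lambda_u$ rounds. Hence each branch uses Lemma 1 at most $1+4\lambda_u\le5\lambda_u$ times.

Finally, branch on the two item sets that occupy $W$ and $W'$. Confine these items to their windows, and exclude all other items from the windows. There are at most $2^{2D\lambda_u}$ choices, and each resulting box separates $J$ from its whole complement. After discarding boxes that miss $H$, at most $2^{20D\lambda_u^3+2D\lambda_u}\le2^{\beta(u)}$ remain. ∎

### 3.2 Building the Circuit

Algorithm 1 applies Lemma 2 recursively. A call places a set $U$ of items into an equally large set $\Pi$ of positions. These positions need not be consecutive, so an *interval of $\Pi$* means a run of consecutive elements of $\Pi$.

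The call also receives a set $K$ of items that were set aside earlier. Each $k\in K$ comes with the set $J_k$ of positions to which it was confined. Every position in $\Pi$ lies before all of $J_k$ or after all of $J_k$.

---

**Algorithm 1** `compile`$(U,\Pi,Q,H,K)$

**input:** A box $Q$ for items $U$ and positions $\Pi$, a nonempty set $H\subseteq Q$ of bijections from $U$ to $\Pi$, and the items $K$ set aside.

**output:** A circuit whose models describe bijections in $Q$, including those in $H$.

**main:**

1. If $U=\{i\}$ and $\Pi=\{j\}$, return a conjunction of literals. It sets all position variables of $i$ so as to place $i$ at $j$. For each $k\in K$, it asserts $i\succ k$ if $j$ precedes $J_k$, and $k\succ i$ otherwise.
2. Split $H$ by Lemma 2, and intersect the boxes with $Q$.
3. For each resulting box $Q'=\prod_iS_i$, with interval $J$, let $I=\{i:S_i\subseteq J\}$ and $H'=H\cap Q'$. Conjoin
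   - the *inner* call `compile`$(I,\,J,\,Q'|_I,\,H'|_I,\,K)$, and
   - the *outer* call `compile`$(U\setminus I,\,\Pi\setminus J,\,Q'|_{U\setminus I},\,H'|_{U\setminus I},\,K\cup I)$, with $J_k=J$ for $k\in I$.
4. Return the disjunction of these conjunctions.

---

*Proof of Theorem 1.* Call Algorithm 1 with all items and positions, the unrestricted box, $H=F$ and $K=\emptyset$. In Step 3 we have $|I|=|J|$, since $Q'$ contains a bijection and separates $J$ from its complement. The restricted spaces still have dimension below $D$. The condition on $J_k$ holds because $J$ is an interval of $\Pi$.

*Correctness.* By induction, a call mentions exactly the position variables of $U$, the preference variables within $U$, and those between $U$ and $K$. The inner and outer calls partition these variables. This gives decomposability and smoothness.

Also by induction, the models of a call describe bijections in $Q$, including all those in $H$. The conjunction for $Q'$ only has models in $Q'$. Since the boxes are disjoint, the circuit is deterministic.

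Consider now a model of the whole circuit. Any two items part at exactly one call, where one item $k$ goes to the inner call and the other item $i$ goes to the outer call. Their preference variable is set at the leaf of $i$. It agrees with their positions, as $k$ is placed in $J_k$. Hence the circuit covers $F$.

*Size.* A call on $u$ items has at most $2^{\beta(u)+1}$ children, each with at most $6u/7$ items. The number of leaves is at most the largest product of these branching bounds along a path. A path has $O(\lambda)$ calls with $u\ge4D$, each with $\beta(u)\le22D\lambda^3$. The item counts of its remaining calls sum to $O(D)$. There are therefore $2^{O(D\lambda^4)}$ calls. Each leaf has at most $2n$ literals, and $n\le2^{D\lambda}$.

*Number of models.* A call with $u<4D$ has at most $u!\le(4D)^u$ models. For any larger call, the count is at most $2^{\beta(u)}$ times the largest count among its conjunctions. Following these largest conjunctions selects one binary tree of calls. The circuit thus has at most $(4D)^n2^{\Sigma}$ models, where $\Sigma$ sums $\beta(u)$ over the calls of this tree with $u\ge4D$.

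Put such a call in class $j\ge0$ if $4D(7/6)^j\le u<4D(7/6)^{j+1}$. No call is a proper ancestor of another in its class, so the calls in a class have disjoint item sets. Therefore

$$\Sigma\le\sum_{j\ge0}\frac{n}{4D}\Big(\frac67\Big)^j\cdot O\big(D(j+1)^3\big)=O(n).\qquad∎$$

## 4 Querying Spaces of Large Dimension

Suppose now that a space has large dimension. We want to show that *every* distribution covering it is hard to query, so our reduction may only use the fact that certain probabilities are positive.

We use the exponential time hypothesis [Impagliazzo *et al.*, 2001] in the following non-uniform form.

**Hypothesis (ETH).** *There is a $\delta>0$ such that, for all sufficiently large $m$, every Boolean straight-line program deciding the satisfiability of 3-CNFs with $m$ clauses has size at least $2^{\delta m}$.*

**Theorem 2.** *Assume ETH. Every distribution that covers a space of crossing dimension $d$ has cost $2^{\Omega(d)}$.*

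The proof uses two standard devices of parameterized complexity: grouping the parts of an instance [Cygan *et al.*, 2015], and inclusion–exclusion over the groups (see, e.g., Curticapean and Marx [2014]).

*Proof.* Let $Pr$ have cost $T$ and cover a space $F$ that crosses $A$ and $B$, with $|A|=|B|=d$. Let $g$ be a constant to be chosen later, and set $k=\lfloor d/3^g\rfloor$ and $m=gk$. Since $T\ge2$, we may assume that $d$ is large.

Given a 3-CNF with $m$ clauses, divide its clauses into $k$ groups of size $g$. A *choice* for a group selects one literal occurrence from each of its clauses. There are at most $k3^g\le d$ choices overall. We give each choice $c$ its own items $a_c\in A$ and $b_c\in B$.

Say that $c$ and $c'$ *clash* if they are different choices for the same group, or if $c$ selects a literal whose negation is selected by $c'$. The second case allows $c=c'$. Define the evidence

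$$\alpha=\bigwedge_{(c,c')\text{ clash}}a_c\succ b_{c'}.$$

For a *pivot* $p\in A$ and each group $j$, define two events:

- $E^p_j$ holds when $a_c\succ p$ for every choice $c$ of group $j$;
- $E^p_{k+j}$ holds when $p\succ b_c$ for every choice $c$ of group $j$.

Here $p\succ p$ is false. We claim that the CNF is satisfiable exactly when

$$\rho=\sum_{p\in A}Pr\big(\alpha\wedge\neg E^p_1\wedge\dots\wedge\neg E^p_{2k}\big)>0.$$

Suppose $\rho>0$, and take a pivot and a ranking that contribute to the sum. Each group $j$ has a choice $c_j$ such that $a_{c_j}$ equals or follows $p$. It also has a choice $c'_j$ with $b_{c'_j}\succ p$. Thus $b_{c'_l}\succ a_{c_j}$ for all $j$ and $l$. Since $\alpha$ holds, no $c_j$ clashes with any $c'_l$. Taking $l=j$ gives $c_j=c'_j$. The literals selected by $c_1,\dots,c_k$ are therefore consistent, and they satisfy every clause.

Conversely, take a satisfying assignment, and let $c_1,\dots,c_k$ select true literals. Apply Definition 1 with $X=\{a_{c_1},\dots,a_{c_k}\}$ and $Y=\{b_{c_1},\dots,b_{c_k}\}$. The resulting ranking $\sigma\in F$ satisfies $\alpha$, because the selected choices do not clash. Let $p$ be the first item of $X$ in $\sigma$. Then $a_{c_j}$ violates $E^p_j$, and $b_{c_j}$ violates $E^p_{k+j}$. Hence $\rho\ge Pr(\sigma)>0$, which proves the claim.

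By inclusion–exclusion,

$$\rho=\sum_{p\in A}\ \sum_{S\subseteq\{1,\dots,2k\}}(-1)^{|S|}\,Pr\Big(\alpha\wedge\bigwedge_{j\in S}E^p_j\Big).$$

Terms containing $p\succ p$ vanish, and every other term is the probability of some evidence. We can thus compute $\rho$ by making at most $d4^k$ queries and adding fractions of at most $T$ bits each. Since $m\le d\le T$, this decides satisfiability in size $(4^kT^2)^\kappa$, for a constant $\kappa$ that does not depend on $g$.

Choose $g\ge4\kappa/\delta$. Then ETH gives $(4^kT^2)^\kappa\ge2^{4\kappa k}$, and so $T\ge2^k=2^{\Omega(d)}$. ∎

For distributions with full support, the sets $A$ and $B$ can be chosen arbitrarily. The reduction is then uniform, so the ordinary exponential time hypothesis already excludes algorithms with running time $2^{o(n)}$.

For decomposable circuits, no hypothesis is needed. The next theorem extends the bound of de Haan [2018] from the set of all rankings to every space.

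**Theorem 3.** *Every decomposable circuit that covers a space of crossing dimension $d\ge2$ has size at least $(16/15)^{d/11}$.*

We use the following result of Bova *et al.* [2016]. The models of a decomposable circuit of size $s$ are a union of at most $s$ *balanced rectangles*. Each such rectangle colors the variables red and blue, with each color used on at most two thirds of them, and is the product of a set of red assignments and a set of blue assignments.

*Proof.* Let $A$ and $B$ be crossed sets of size $d$. Existentially quantify all variables except the $d^2$ preferences between $A$ and $B$. This preserves decomposability and does not increase size [Darwiche and Marquis, 2002]. View an assignment as a matrix whose $(a,b)$ entry is one when $b\succ a$.

The circuit accepts the indicator matrix of every product $X\times Y$. It accepts no matrix with a $2\times2$ permutation submatrix, since this would give a cycle $b\succ a\succ b'\succ a'\succ b$.

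Consider one balanced rectangle. Take a maximal collection of $2\times2$ submatrices that each contain both colors, and that share no rows or columns. If there are $r$ of them, the remaining rows and columns form a matrix of a single color. Hence $(d-2r)^2\le2d^2/3$, and $r\ge d/11$.

On each chosen submatrix, the projection of the rectangle must omit the indicator of some product. Suppose that it contains them all. If a diagonal has both colors, combine the red and blue parts of the two matrices that have a single one, located on that diagonal. Otherwise, one diagonal is red and the other is blue, and we combine the all-one and all-zero matrices. Either way, we obtain a permutation submatrix, which is impossible.

Now choose $X$ and $Y$ uniformly and independently. Each chosen submatrix shows an omitted pattern with probability at least $1/16$, and these events are independent. The rectangle therefore contains the matrix of $X\times Y$ with probability at most $(15/16)^{d/11}$. The theorem follows from a union bound. ∎

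## 5 Distributions with Tractable Queries

We can now state our main result.

**Theorem 4.** *Assume ETH.*

*(a) For every space $F$ of crossing dimension $d$, the least cost of a distribution covering $F$ lies between $2^{\Omega(d)}$ and $2^{O((d+1)\log^4n)}$.*

*(b) The support of every distribution of cost $T$ is covered by a smooth, deterministic, decomposable circuit of size $T^{O(\log^4n)}$.*

*(c) There is a constant $C$ such that every distribution of cost $T$ is supported on at most $(C\log T)^n$ rankings.*

*Proof.* The lower bound in (a) is Theorem 2. For the upper bound, take the uniform distribution on the models of the circuit in Theorem 1. For (b) and (c), let $F$ be the support. Theorem 2 gives $\dim(F)+1=O(\log T)$. Theorem 1 then bounds both the size of a covering circuit and its number of models. ∎

For a sequence of spaces, three properties are therefore equivalent: having polylogarithmic dimension, being covered by circuits of quasi-polynomial size as in (b), and being covered by distributions of quasi-polynomial cost.

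**Entropy versus Cost.** By (c), a distribution of polynomial cost has entropy at most $n\log\log n+O(n)$, while the uniform distribution has entropy $n\log n-O(n)$. The bound in (c) is tight up to the value of $C$. To see this, take the uniform distribution on ordered groups of $b\ge\log n$ items. Dynamic programming over the subsets of each group gives cost $2^{O(b)}$, and the support has size at least $(b/e)^n$.

**Approximating a Model.** Part (c) also limits tractable approximations. Consider a Mallows model, in which probability is proportional to $\phi$ raised to the Kendall distance from a central ranking. Let $\phi=e^{-1/s}$ for an integer $1\le s\le n$. The normalizing constant is

$$\prod_{i=1}^n(1+\phi+\dots+\phi^{i-1})\ \ge\ \prod_{i=1}^n\frac{\min(i,s)}{e}\ \ge\ \Big(\frac{s}{e^2}\Big)^n.$$

The support of any distribution of cost $T$ thus has Mallows probability at most $(e^2C\log T/s)^n$. Even reaching total variation distance $1-2^{-n}$ requires cost $2^{\Omega(s)}$. The same holds for every mixture of these Mallows models.

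**Scope of the Characterization.** Part (b) concerns supports, and cannot be strengthened to reproduce the distribution itself. With ordered groups of two items, a ranking is a string of $n/2$ bits. The uniform distribution on a linear code is then tractable by Gaussian elimination, although some codes require deterministic, decomposable circuits of exponential size [de Colnet and Mengel, 2020].

Exact inference is also essential. Under the uniform distribution on all rankings, the probability of evidence can be approximated in randomized polynomial time [Dyer *et al.*, 1991].

## 6 Learning Spaces from Data

Suppose finally that we observe rankings from an unknown population, most of which is covered by some unknown tractable model. We will show that a simple learner achieves nearly the same coverage.

A *segment* of a ranking is a nonempty set of items that occupy consecutive positions. A family $\mathcal I$ of item sets *parses* a segment if the segment belongs to $\mathcal I$ and is either a singleton or the concatenation of two parsed segments. It parses a ranking if it parses the segment of all items.

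Given $N$ rankings, the learner lets $\mathcal I$ consist of all their segments, so $|\mathcal I|\le Nn^2$. It creates a node $C_I$ for each $I\in\mathcal I$. This node is true for singletons, and otherwise

$$C_I=\bigvee_{(I_1,I_2)}\Big(C_{I_1}\wedge C_{I_2}\wedge\bigwedge_{i\in I_1,\,k\in I_2}i\succ k\Big),$$

where $(I_1,I_2)$ ranges over ordered partitions of $I$ into two members of $\mathcal I$. Building nonterminals from observed substrings is a familiar idea in grammatical inference [Clark and Eyraud, 2007].

The result is a smooth, decomposable circuit over the preference variables, of size polynomial in $N$ and $n$. Its models are the rankings that $\mathcal I$ parses. Placing positive, normalized weights on the inputs of each OR gate gives a distribution with this support. The probability of any evidence is then computed in one pass.

**Theorem 5.** *Assume ETH, and let $Pr^\star$ be any distribution over rankings. Suppose that some distribution of cost $T$ covers a space $F$ with $Pr^\star(F)\ge1-\eta$. Given $N$ independent examples from $Pr^\star$, the expected $Pr^\star$-probability of the rankings missed by the learned circuit is at most*

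$$\eta+\frac{T^{O(\log^4n)}}{N+1}.$$

The learner needs no knowledge of $T$, $\eta$ or the competing model. The proof rests on the following consequence of Algorithm 1.

**Lemma 3.** *With $F$, $D$ and $\lambda$ as in Theorem 1, some family $\mathcal I^\star$ of size $2^{O(D\lambda^4)}$ parses every ranking in $F$.*

*Proof.* Say that the inner and outer calls of a conjunction are *partners*. Consider a call $v$ at depth $h$. Its item set $U_v$, together with the item sets of the partners along its path from the root, partitions all items into $h+1$ *parts*. Partners have the same partition, and it refines that of their parent. Let $\mathcal I^\star$ contain every union of parts, for every call. Since $h=O(\log n)$, this family has the required size.

Fix $\sigma\in F$, and identify each item with its position in $\sigma$. Following the boxes that contain $\sigma$ selects a binary tree of calls. For a call $v$ of this tree, its *hull* is the segment from $\min U_v$ to $\max U_v$. A *gap* is the possibly empty set of items strictly between two consecutive elements of $U_v$.

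Every part other than $U_v$ lies within one gap or outside the hull. Indeed, if the part comes from an inner call, no element of $U_v$ lies between its extremes. If it comes from an outer call, it avoids the hull of its inner partner, which contains the hull of $v$. Hence the hull and the gaps of $v$ are unions of parts.

We show that all hulls and nonempty gaps are parsed. We use induction on their size, treating hulls before gaps of equal size. Singleton hulls are immediate.

- For a larger hull, take a deepest call $v$ that has this hull. Neither child contains both extremes of $U_v$, so the inner child is an initial or final run of $U_v$. The hull is thus the concatenation of one child's hull, a gap of $v$, and the other child's hull. All three pieces are smaller.
- For a nonempty gap between $p$ and $q$, take the highest call in which $p$ and $q$ are consecutive. It is neither the root nor an inner call, so it is the outer child of some call $w$. The gap is the concatenation of a gap of $w$, the hull of the inner child, and another gap of $w$. The two gaps are smaller, and the hull is no larger.

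In both cases, the three pieces are unions of parts at a single call. The union of the first two pieces therefore also belongs to $\mathcal I^\star$. Omitting empty pieces, we obtain a parse. The hull of the root consists of all items, so $\sigma$ is parsed. ∎

*Proof of Theorem 5.* By Theorem 2 and Lemma 3, a family $\mathcal I^\star$ of size $T^{O(\log^4n)}$ parses every ranking in $F$. Draw a fresh ranking $\sigma$ from $Pr^\star$. If $\sigma\in F$ is missed, then some $I\in\mathcal I^\star$ is a segment of $\sigma$ but of no example. Let $q$ be the probability that a fixed set $I$ is a segment of a random ranking. This event then has probability $q(1-q)^N\le1/(N+1)$. We sum over $\mathcal I^\star$, and add $\eta$ for the case $\sigma\notin F$. ∎

## 7 Conclusion and Related Work

We have characterized, up to a quasi-polynomial overhead, the spaces of rankings that can be covered by a distribution with tractable pairwise evidence. Under ETH, the exponential growth met by Choi *et al.* [2015] affects every model of all rankings that supports such evidence. On smaller spaces, circuits cover whatever any tractable model can cover. We have not determined whether the overhead can be made polynomial, and we have not treated rankings with ties. Our circuits also need not respect a single vtree, so they are not in general sentential decision diagrams.

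Earlier work on inference with pairwise preferences studies particular models, including the uniform distribution [Brightwell and Winkler, 1991], Mallows models [Lu and Boutilier, 2011] and repeated insertion models [Kenig *et al.*, 2018]. Huang *et al.* [2012] show that riffle independent models can be conditioned on partial rankings, and conjecture that richer observations may require approximation. For general pairwise evidence, Theorem 2 gives hardness for each individual distribution whose support has large dimension.

Broadrick *et al.* [2025] ask whether circuits capture all functions with tractable marginals. They give a negative answer for exact representation, and a completeness theorem for general arithmetic circuits under virtual evidence on a real RAM. Theorem 4 gives a positive answer for covering spaces of rankings, using ordinary evidence and deterministic, decomposable circuits. Ameli *et al.* [2026] bound the number of rankings whose prefixes lie in a small set system, which corresponds to one particular form of dynamic programming.

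Theorem 1 includes an unconditional bound of Sauer–Shelah type, $|F|\le(O(\dim(F)+1))^n$. The usual VC dimension of permutations [Raz, 2000] admits no such bound, since families of VC dimension three can have superexponential size [Cibulka and Kynčl, 2012]. We finally note a geometric analogue of Lemma 2, which guided our approach: sparse outerstring graphs, and hence sparse crossing graphs of chords, have logarithmic treewidth [An *et al.*, 2024].

## References

[Alon *et al.*, 2021] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS*, 2021.

[Ameli *et al.*, 2026] A. Jabal Ameli, J. Nederlof, and S. Wang. Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661, 2026.

[An *et al.*, 2024] S. An, E. Oh, and J. Xue. Sparse outerstring graphs have logarithmic treewidth. arXiv:2406.17424, 2024.

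[Bova *et al.*, 2016] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge compilation meets communication complexity. In *Proceedings of IJCAI*, 2016.

[Brightwell and Winkler, 1991] G. Brightwell and P. Winkler. Counting linear extensions. *Order*, 8:225–242, 1991.

[Broadrick *et al.*, 2025] O. Broadrick, S. Agarwal, G. Van den Broeck, and M. Bläser. The limits of tractable marginalization. In *Proceedings of ICML*, 2025.

[Choi *et al.*, 2015] A. Choi, G. Van den Broeck, and A. Darwiche. Tractable learning for structured probability spaces: A case study in learning preference distributions. In *Proceedings of IJCAI*, 2015.

[Cibulka and Kynčl, 2012] J. Cibulka and J. Kynčl. Tight bounds on the maximum size of a set of permutations with bounded VC-dimension. *Journal of Combinatorial Theory, Series A*, 119, 2012.

[Clark and Eyraud, 2007] A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *JMLR*, 8, 2007.

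[Curticapean and Marx, 2014] R. Curticapean and D. Marx. Complexity of counting subgraphs: Only the boundedness of the vertex-cover number counts. In *Proceedings of FOCS*, 2014.

[Cygan *et al.*, 2015] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[Darwiche and Marquis, 2002] A. Darwiche and P. Marquis. A knowledge compilation map. *JAIR*, 17:229–264, 2002.

[de Colnet and Mengel, 2020] A. de Colnet and S. Mengel. Lower bounds for approximate knowledge compilation. In *Proceedings of IJCAI*, 2020.

[de Haan, 2018] R. de Haan. Expressing linear orders requires exponential-size DNNFs. arXiv:1807.06397, 2018.

[Dyer *et al.*, 1991] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38(1):1–17, 1991.

[Huang *et al.*, 2012] J. Huang, A. Kapoor, and C. Guestrin. Riffled independence for efficient inference with partial rankings. *JAIR*, 44, 2012.

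[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[Kenig *et al.*, 2018] B. Kenig, L. Ilijasić, H. Ping, B. Kimelfeld, and J. Stoyanovich. Probabilistic inference over repeated insertion models. In *Proceedings of AAAI*, 2018.

[Lu and Boutilier, 2011] T. Lu and C. Boutilier. Learning Mallows models with pairwise preferences. In *Proceedings of ICML*, pages 145–152, 2011.

[Pajor, 1985] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[Raz, 2000] R. Raz. VC-dimension of sets of permutations. *Combinatorica*, 20, 2000.
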